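# Round Complexity of Network Lasso for Semi-Supervised Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Lasso can learn a clustered graph signal from few labels if the labelled nodes are able to exchange enough flow with the cluster boundaries. We show that the *length* of these flows governs the communication cost of learning. Consider $N$ nodes with polynomially bounded weights, and flow paths with at most $h$ edges. A restarted primal-dual method then comes within $2^{-P}$ of statistical accuracy, at every node, after $O(hP\log^3 N)$ rounds with messages of $O(\log N)$ bits. This bound does not involve the number $M$ of labels, whereas the standard primal-dual method needs order $N/M$ rounds on regular graphs. In the worst case every algorithm needs $\Omega(h\log N)$ rounds, even with unlimited messages. For short messages, the flow length cannot be replaced by the cluster diameter.

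## 1 INTRODUCTION

The network Lasso (nLasso) of Hallac et al. (2015) fits a graph signal to a few labels while penalizing its total variation (TV). Two arguments are made for it: it is accurate for clustered signals, and it can be run by passing messages along the edges of the graph.

These arguments have been studied separately. Jung and Vesselinova (2019) relate the accuracy of nLasso to flows between the training set and the cluster boundaries (see also Jung et al., 2019). Their analysis concerns exact minimizers, as do the risk bounds of Hütter and Rigollet (2016) and the pointwise formulas of Chatterjee and Ghoshal (2026). On the computational side, Jung (2018) bounds the suboptimality of TV minimization after $k$ rounds by $c/k$, where $c$ grows with the total weight of the graph. None of this tells us how long a node has to wait for an accurate prediction. The question matters most when labels are scarce, since few nodes must then move the estimates of many.

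**Contribution.** We determine this waiting time up to logarithmic factors, in the worst case over instances with a given flow length $h$.

- Theorem 1 gives a message passing method that halves its error bound at every node in $\tilde O(h)$ rounds. It thereby averages the labels within each unknown cluster, up to a bias proportional to the boundary weight per label. The guarantee for a cluster holds whatever the labels elsewhere are.
- Lemma 1 shows that the hypotheses of Jung and Vesselinova already force short flows. If the clusters are expanders, polylogarithmically many rounds suffice.
- Theorem 2 gives lower bounds for arbitrary algorithms and for the standard one.

The closest algorithmic work concerns distributed flows. Ghaffari et al. (2015) approximate a maximum flow in $(\mathrm{diameter}+\sqrt N)N^{o(1)}$ rounds, and Haeupler et al. (2023) approximate a maximum $h$-length flow in $\tilde O(h^{17})$ rounds. An approximately optimal flow value does not control the estimate at a particular node, nor does it average out noise.

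Our inner iteration uses the area-convex geometry of Sherman (2017). Linear convergence for regularized games in this geometry is due to Jambulapati et al. (2022), building on Cohen et al. (2021). Jambulapati and Tian (2023) avoid inner loops, and the preprint *Universally Optimal CONGEST Broadcast* (2026) runs Sherman's method locally. We prove the variant that we need. The main new steps are a maximum principle driven by short flows (Lemma 3) and a label update that nearly preserves the mean of every unknown cluster (Lemma 4).

**Outline.** Section 2 fixes the model and Section 3 presents the algorithm. Section 4 contains the results and their proofs.

**Notation.** We write $t^\pm=\max\{\pm t,0\}$ and $q(\mathcal S)=\sum_{i\in\mathcal S}q_i$. The projection onto $[-r,r]$ is $\operatorname{clip}_r$. Products and squares of vectors are taken entrywise.

## 2 PROBLEM FORMULATION

### 2.1 Empirical Graph

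Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a simple connected graph with $N\ge2$ nodes. Following Jung and Vesselinova, we use the capacities $w_{ij}=\sqrt{W_{ij}}$ and set
$$\|\mathbf x\|_{\rm TV}=\sum_{\{i,j\}\in\mathcal E}w_{ij}|x_i-x_j|.$$

Fix a set $\mathcal C\subseteq\mathcal V$. The boundary weight of a node $i\in\mathcal C$ is $b_i=\sum_{j\notin\mathcal C}w_{ij}$. For $\mathcal S\subseteq\mathcal C$ let
$$\operatorname{cut}(\mathcal S)=\sum_{i\in\mathcal S,\,j\in\mathcal C\setminus\mathcal S}w_{ij},\qquad \operatorname{vol}(\mathcal S)=\sum_{i\in\mathcal S,\,j\in\mathcal C}w_{ij}.$$
The conductance of $\mathcal C$ is the largest $\phi$ such that $\operatorname{cut}(\mathcal S)\ge\phi\min\{\operatorname{vol}(\mathcal S),\operatorname{vol}(\mathcal C\setminus\mathcal S)\}$ for all $\mathcal S$. Its spectral gap is the second smallest eigenvalue of the Laplacian of the induced subgraph, with weights $W_{ij}$.

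### 2.2 Regression with Clustered Signals

We observe
$$y_i=\bar x_i+\varepsilon_i,\qquad i\in\mathcal M, \tag{1}$$
on a training set $\mathcal M$ of size $M\geq 1$, with independent errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. The signal $\bar{\mathbf x}$ is constant on each cluster of an unknown partition $\mathcal F$. We write $\chi$ for the indicator of $\mathcal M$, and $m=|\mathcal C\cap\mathcal M|$ for the number of labels in the set $\mathcal C$ at hand.

### 2.3 Message Passing

Each node knows its incident weights, its label if it has one, and the parameters of the algorithm. In one round it sends a message to each neighbour. We count rounds and message bits, and treat local arithmetic as exact. In our lower bounds the nodes may also know $\mathcal G$ and $\mathcal M$ and share randomness.

## 3 THE RESTARTED NETWORK LASSO

Up to the scaling of $\lambda$, nLasso minimizes
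$$\tfrac12\sum_{i\in\mathcal M}(y_i-x_i)^2+\lambda\|\mathbf x\|_{\rm TV}. \tag{2}$$
We solve a sequence of smoothed versions of (2). Each is confined to a box of radius $R$ around the current estimate and has $\lambda=\beta R$. The radius is halved between phases.

The parameters are a hop budget $1\le h\le N$, a scale $\beta>0$, a noise bound $\bar\sigma\ge0$ and a number $P\geq1$ of phases. Put $c_{ij}=\beta w_{ij}$, and let $Q\ge\max\{10,N\}$ satisfy $1/Q\le c_{ij}\le Q$ on all edges. Define
$$\Lambda=\lceil20\ln Q\rceil,\quad \zeta=e^{-\Lambda},\quad\omega=\zeta^2,\quad\alpha=\frac1{500},\quad\delta=\frac1{20000\,h\Lambda},\quad\mu=\frac{\alpha\delta}\Lambda,\quad T=\Big\lceil\frac{30\Lambda}\mu\Big\rceil.$$
We have not optimized constants. Note that $\zeta\le Q^{-20}$ and $\Lambda\zeta\le Q^{-10}$. Let $\operatorname{rd}$ round towards zero to a multiple of $\mu\zeta^{10}$.

Every edge gives two arcs $(i,j)$ and $(j,i)$. For a positive vector $g$ on the arcs and a vector $u$ on the nodes, set
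$$\operatorname{div}_ig=\sum_j(g_{ij}-g_{ji}),\qquad d_i(g)=\omega+\sum_j(g_{ij}+g_{ji}),$$
$$\xi_{ij}(u)=\tfrac12(u_i^2+u_j^2),\qquad v_{ij}(u)=u_i-u_j-\xi_{ij}(u).$$

**Algorithm 1.** Start from $\mathbf x=\mathbf 0$. For $R=1,\frac12,\dots,2^{1-P}$, perform the following phase.

1. Set $u^{-1}=u^0=0$ and $g^0_{ij}=\omega$. Set $\tau_i=(y_i-x_i)/R$ on $\mathcal M$ and $\tau_i=0$ elsewhere.
2. For $k=0,\dots,T-1$, compute
$$g^{k+1}_{ij}=\min\Big\{c_{ij},\ \omega\exp\frac{\ln(g^k_{ij}/\omega)+\alpha\big[\frac{x_i-x_j}R+u_i^k-u_j^k+v_{ij}(u^k)-v_{ij}(u^{k-1})\big]}{1+\mu}\Big\},$$
$$u_i^{k+1}=\operatorname{rd}\operatorname{clip}_1\frac{\tau_i+d_i(g^k)u_i^k-\operatorname{div}_ig^{k+1}}{\chi_i+(1+\mu)d_i(g^{k+1})}.$$
3. Set $\mathbf x\leftarrow\mathbf x+Ru^T$ and $g=g^T$.
4. If $R<32\bar\sigma$, update the labels as follows. Let
$$s_i=\chi_i(\tau_i-u_i^T),\qquad e_i=s_i-\operatorname{div}_ig,\qquad D_i=s_i^-+\sum_jg_{ij}.$$
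Starting from $r=0$, repeat $1/\delta$ times, at all nodes simultaneously,
$$r_i\leftarrow\operatorname{rd}\operatorname{clip}_{1/100}\frac{e_i+\sum_jg_{ji}r_j}{D_i}.$$
Then set $y_i\leftarrow x_i+Rr_is_i^-$ for $i\in\mathcal M$.

The output $\hat{\mathbf x}$ is the final $\mathbf x$.

In each round a node broadcasts one rounded number, $u_i$ or $r_i$, which takes $O(\ln Q)$ bits. From these numbers both ends of an edge can track $x_i-x_j$, $g_{ij}$ and $g_{ji}$. A phase takes $O(h\ln^3Q)$ rounds.

Step 2 resembles the method of Pock and Chambolle (2011) used by Jung and Vesselinova. The essential difference is that the step sizes are set by the current flows instead of the capacities. A large cluster that carries little flow can therefore move quickly.

A stationary point of step 2, without rounding, is a pair $(u^*,g^*)$ with $\|u^*\|_\infty\le1$ and
$$g^*_{ij}=\min\Big\{c_{ij},\ \omega\exp\Big(\frac\Lambda\delta\Big[\frac{x_i-x_j}R+u_i^*-u_j^*\Big]\Big)\Big\}, \tag{3}$$
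$$\chi_i(\tau_i-u_i^*)=\operatorname{div}_ig^*+\mu d_i(g^*)u_i^*+\nu_i, \tag{4}$$
where $\nu_i>0$ only if $u_i^*=1$, and $\nu_i<0$ only if $u_i^*=-1$. These are the optimality conditions of (2) in the box, with two changes. The flow on an edge is switched on smoothly, and a small fraction of the flow leaks at each node. Step 4 replaces the labels by their fitted values and returns the leaked mass to the training set.

## 4 ROUND COMPLEXITY OF NETWORK LASSO

### 4.1 Short Flows over the Empirical Graph

An *$h$-flow* in $\mathcal C$ is a nonnegative combination of paths in $\mathcal C$, each with between $0$ and $h$ edges, that loads every edge $\{i,j\}$ by at most $w_{ij}$.

**Definition 1.** A set $\mathcal C$ is *$(h,\kappa)$-resolved* if both of the following hold.

- Each of its nodes is joined to $\mathcal C\cap\mathcal M$ by a path in $\mathcal C$ with at most $h$ edges.
- Some $h$-flow in $\mathcal C$ sends $2b_i$ from each $i\in\mathcal C$ to $\mathcal C\cap\mathcal M$, and delivers at most $\kappa$ to any one node.

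**Definition 2.** A set $\mathcal C$ is *$(h,\gamma)$-linked* if, for every $q\in[-\gamma,\gamma]^{\mathcal C\cap\mathcal M}$ with zero sum, some $h$-flow in $\mathcal C$ has sources $q^+$ and sinks $q^-$.

The first property lets the labels of a cluster outweigh its boundary. The second lets them pool their noise.

Jung and Vesselinova say that $\mathcal M$ *resolves* $\mathcal F$ with constants $K,L$ if the following flow exists for every orientation of the edges between clusters. It carries $Lw_{ij}$ along each such edge and at most $w_{ij}$ on every other edge. It is conserved outside $\mathcal M$, and its imbalance at each node of $\mathcal M$ is at most $K/M$ in absolute value. This definition places no limit on path lengths, but a limit follows from it.

**Lemma 1.** *Let $\mathcal M$ resolve $\mathcal F$ with $L\ge4$. Suppose that every cluster has at least two nodes, conductance at least $\phi>0$ and spectral gap at least $\rho>0$. Then every cluster is $(h,\kappa)$-resolved and $(h,\gamma)$-linked with*
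$$h=\min\{N,\lceil\Lambda/\phi\rceil\},\qquad\kappa=\frac{2K}{LM},\qquad\gamma=\frac\rho{4w_{\max}}.$$

*Proof.* We use flow shortening in the manner of Leighton and Rao (1999) and Kolman and Scheideler (2006). Let $q\in\mathbb R^{\mathcal C}$ satisfy
$$|q(\mathcal S)|\le\operatorname{cut}(\mathcal S)/2\quad\text{for all }\mathcal S\subseteq\mathcal C. \tag{5}$$
We claim that an $h$-flow routes $q$. By the max-flow min-cut theorem, $q$ can be routed within the capacities $w$. Choose such a flow $f$ with smallest $\ell_1$ norm. Linear programming duality gives potentials $p$ such that $f_{ij}>0$ implies $p_i-p_j\ge1$, and $p_i-p_j>1$ implies $f_{ij}=w_{ij}$.

Consider an integer $t$ for which $\mathcal S_t=\{p>t\}$ is a nonempty proper subset of $\mathcal C$. All flow across its cut goes outwards. By (5), edges with $p_i-p_j\le1$ therefore make up at least half of the cut. They join $\mathcal S_t\setminus\mathcal S_{t+1}$ to $\mathcal S_{t-1}\setminus\mathcal S_t$. Hence the volume of the smaller side grows by a factor $1+\phi/2$ when $t$ moves one unit towards the larger side.

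Volumes of nonempty sets differ by a factor of at most $Q^4$, and $\ln(1+\phi/2)\ge0.4\phi$. So there are at most $20\ln Q/\phi$ such integers $t$. The flow $f$ is acyclic and descends by at least one on each edge, which proves the claim.

Now orient all boundary edges of $\mathcal C$ inwards. The resolving flow gives
$$Lb(\mathcal S)\le\operatorname{cut}(\mathcal S)+(K/M)|\mathcal S\cap\mathcal M|\quad\text{for all }\mathcal S\subseteq\mathcal C.$$
By max-flow min-cut, the supplies $Lb_i$ can be routed inside $\mathcal C$ to labelled nodes that absorb at most $K/M$ each. In particular, $\mathcal C$ contains a label. After scaling by $2/L$, the net demand satisfies (5). The claim, together with paths of length zero, gives the flow in Definition 1. Applying the claim to a tiny demand between two nodes gives the required paths.

Finally, the spectral gap gives $\operatorname{cut}(\mathcal S)\ge\rho|\mathcal S||\mathcal C\setminus\mathcal S|/(|\mathcal C|w_{\max})\ge2\gamma\min\{|\mathcal S|,|\mathcal C\setminus\mathcal S|\}$. So the demands of Definition 2 satisfy (5). ∎

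### 4.2 Regression in Few Rounds

Our main result is deterministic. It holds simultaneously for all sets $\mathcal C$ that meet its hypotheses.

**Theorem 1.** *Run Algorithm 1 with $\bar\sigma\le1/32$, which takes $O(hP\ln^3Q)$ rounds. Let $\mathcal C$ be $(h,\kappa)$-resolved with $\beta\kappa\le1/64$. Suppose that $|y_i-a|\le\bar\sigma$ on $\mathcal C\cap\mathcal M$ for some $|a|\le1/2$. The labels outside $\mathcal C$ are arbitrary.*

*(a) For every $i\in\mathcal C$ we have $|\hat x_i-a|\le71\bar\sigma+2^{-P}$.*

*(b) If $\mathcal C$ is also $(h,\gamma)$-linked with $\beta\gamma\ge8$, there is a number $\hat a$ such that*
$$\max_{i\in\mathcal C}|\hat x_i-\hat a|\le2^{-P},\qquad\Big|\hat a-\frac1m\sum_{i\in\mathcal C\cap\mathcal M}y_i\Big|\le\bar\sigma\,\frac{128\beta\,b(\mathcal C)+1}m. \tag{6}$$

Here $y$ denotes the input labels. The bounds on $|a|$ and $\bar\sigma$ only fix the units. Without noise, (a) gives linear convergence to the true signal. Part (b) compares the output with an oracle that knows $\mathcal C$ and averages its labels. The bias does not depend on the jumps of the signal.

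**Corollary 1.** *In model (1), let $\eta\in(0,1)$ and $\bar\sigma=\sigma\sqrt{2\ln(4M/\eta)}$, in units for which $\|\bar{\mathbf x}\|_\infty\le1/2$ and $\bar\sigma\le1/32$. Assume the hypotheses of Lemma 1 and*
$$M\ge M_0:=4096\,Kw_{\max}/(L\rho).$$
*Run Algorithm 1 with $\beta=32w_{\max}/\rho$ and $h$ as in Lemma 1, which takes $O(\phi^{-1}P\ln^4Q)$ rounds. With probability at least $1-\eta$, for all $\mathcal C\in\mathcal F$ and all $i\in\mathcal C$,*
$$|\hat x_i-\bar x_i|\le\bar\sigma\Big(\frac2{\sqrt{|\mathcal C\cap\mathcal M|}}+\frac{M_0}M\Big)+2^{-P}. \tag{7}$$

*Proof.* There are at most $M$ clusters. By Gaussian tails and a union bound, with probability at least $1-\eta$ all $|\varepsilon_i|$ are at most $\bar\sigma$, and the mean error in each cluster is at most $\bar\sigma/\sqrt m$ in absolute value. Lemma 1 gives $\beta\gamma=8$ and $64\beta\kappa=M_0/M\le1$. Definition 1 gives $2b(\mathcal C)\le\kappa m$. Now apply (6). ∎

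Since the output is constant on clusters up to $2^{-P}$, the TV error is controlled as well. It is at most $\sum_{\mathcal C}b(\mathcal C)\,\mathrm{err}_{\mathcal C}+2^{1-P}\sum_{\mathcal E}w_{ij}$, where $\mathrm{err}_{\mathcal C}$ is the first term on the right of (7).

A bias of the kind in (6) is unavoidable. Take a complete graph with unit weights and $\mathcal M=\mathcal V$. Every set of $m=(1-\epsilon)N$ nodes is $(2,2\epsilon N)$-resolved. Routing through a uniformly chosen midpoint shows that it is $(2,m/2)$-linked. For small $\epsilon$ and $\beta=16/m$, (6) yields the error $O(\bar\sigma(N^{-1/2}+\epsilon))$. Up to the factor $\bar\sigma/\sigma$, this is the minimax rate for a Gaussian mean under $\epsilon$-contamination (Chen et al., 2018).

We turn to lower bounds on the number of rounds. An algorithm *fails* if its error at some node is at least $1/2$.

**Theorem 2.** *Let $h\ge2$. In (a) and (b), the signals take the values $\pm1/2$, the labels are noiseless, and all clusters are $(h,\kappa)$-resolved.*

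*(a) For every $n\ge1$ there is a graph with $N=n(h+1)+1$, capacities in $[1,2^n]$ and $\kappa=2^n$, with the following property. Every algorithm using fewer than $n(h-1)$ rounds fails on some signal with probability at least $1/2$, even with unlimited messages.*

*(b) For every $B\ge1$ there is a graph whose size, capacities and $\kappa$ are polynomial in $hB$, with the following property. Every algorithm using fewer than $h$ rounds of $B$-bit messages fails on some signal with probability at least $1/2$. This holds although all clusters have diameter $O(\log h)$ and every unlabelled node is adjacent to a label of its own cluster.*

*(c) Let $\mathcal G$ be any graph on which $\sum_jw_{ij}$ does not depend on $i$, and let $\bar x_i\ge1/4$ for all $i$. For every $\lambda$, the algorithm of Jung and Vesselinova (2019) needs at least $(N-M)/(8M)$ iterations to have error at most $1/8$ at all nodes.*

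In (a), take $n\ge\log_2h$ and $\beta=2^{-n-6}$. Then we may take $\ln Q=O(n)$, and the bound is $\Omega(h\ln Q)$. At constant accuracy, Theorem 1(a) is thus optimal up to a factor $O(\ln^2Q)$. A chain of $h$ edges with one label at its end shows that Theorem 1(b) is optimal up to $O(\ln^3Q)$.

### 4.3 Proof of Theorem 1

From now on, $y$ denotes the current labels. Call a phase *centred at $a$* if, at its start, $|x_i-a|\le R/2$ on $\mathcal C$ and one of the following holds.

- **(A)** $|y_i-a|\le R/32$ on $\mathcal C\cap\mathcal M$.
- **(B)** $\mathcal C$ is $(h,\gamma)$-linked with $\beta\gamma\ge8$. The labels on $\mathcal C\cap\mathcal M$ have mean $a$ and satisfy $|y_i-a|\le R$.

Lemma 3 below shows that a centred phase ends with
$$|x_i-a|\le R/10\quad\text{on }\mathcal C. \tag{8}$$
Lemma 4 shows that, in case (B), step 4 produces labels with
$$\max_{\mathcal C\cap\mathcal M}|y_i^{\rm new}-x_i|\le0.011R,\qquad\Big|\sum_{\mathcal C\cap\mathcal M}(y_i^{\rm new}-y_i)\Big|\le R\big(2\beta b(\mathcal C)+Q^{-10}\big). \tag{9}$$

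The labels do not change while $R\ge32\bar\sigma$. By (8) and induction, all these phases are centred at the number $a$ of the theorem, with case (A). If there are no other phases, (8) proves (a). It also proves (b), with $\hat a$ the mean label, because $R/10+R/32\le R/2$.

Otherwise, the last of these phases has radius $R_0<64\bar\sigma$. All later phases together move each $x_i$ by less than $R_0$. The final error is at most $1.1R_0\le71\bar\sigma$, which proves (a).

For (b), we show that each later phase is centred at the current mean label, with case (B). For the first one this follows from (8) and (A). Suppose that it holds for a phase of radius $R$. Since $2b(\mathcal C)\le\kappa m$, (9) shows that the mean moves by at most $R(\beta\kappa+Q^{-10})\le R/50$. By (8) and (9), the new estimates on $\mathcal C$ are then within $R/4$ of the new mean, and the new labels are within $R/2$ of it. This completes the induction.

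Let $\hat a$ be the final mean label. The first bound in (6) follows. The radii of the later phases sum to less than $64\bar\sigma$, so (9) gives the second. ∎

It remains to establish (8) and (9). We begin with the convergence of step 2, which needs no assumption on labels or clusters.

**Lemma 2.** *In every phase, (3) and (4) have a solution with $\|u^T-u^*\|_\infty\le\omega$ and $\|g^T-g^*\|_\infty\le\omega$.*

*Proof.* Given $u\in[-1,1]^{\mathcal V}$, define $g$ by (3) and map $u$ to $\operatorname{clip}_1[(\tau-\operatorname{div}g)/(\chi+\mu d(g))]$. Brouwer's theorem gives a fixed point, which solves (3) and (4).

*A Lyapunov function.* For positive arc vectors let
$$\mathrm{KL}(f\|g)=\sum\big(f\ln(f/g)-f+g\big),\qquad H(f,g)=\sum(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\|g).$$
Entrywise, $|f-g|\le(\sqrt f-\sqrt g)^2+2\sqrt g\,|\sqrt f-\sqrt g|$. For a node vector $t$ with $\|t\|_\infty\le2$, Young's inequality therefore gives
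$$\sum_{(i,j)}|f_{ij}-g_{ij}|\,(|t_i|+|t_j|)\le68H(f,g)+\tfrac1{32}\langle d(g),t^2\rangle. \tag{10}$$
On $[-1,1]^2$, the functions $\xi_{ij}$ and $v_{ij}$ are Lipschitz for the $\ell_1$ norm, with constants $1$ and $2$.

Drop the index $k$ and mark the index $k+1$ by a prime. Write $d=d(g)$, $\tilde u=u-u^*$, $\tilde g=g-g^*$, $\tilde\xi=\xi(u)-\xi(u^*)$ and $\Delta v=v(u^k)-v(u^{k-1})$. Define
$$F=\tfrac12\langle d,\tilde u^2\rangle+\alpha^{-1}\mathrm{KL}(g^*\|g),\qquad X=\langle\tilde g,\tilde\xi+\Delta v\rangle,\qquad I=\langle d,(u^k-u^{k-1})^2\rangle,$$
and $E=F+X+I/16$. By (10), $|\langle\tilde g,\tilde\xi\rangle|\le0.14F$ and $|\langle\tilde g,\Delta v\rangle|\le0.28F+I/16$. Hence
$$F/2\le E\le3F/2+I/8. \tag{11}$$

*The two updates.* Let $(\nabla u)_{ij}=u_i-u_j$. Both $\ln g'_{ij}$ and $\ln g^*_{ij}$ are projections onto $(-\infty,\ln c_{ij}]$. Adding the two resulting inequalities gives
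$$\alpha^{-1}\big\langle\ln(g'/g)+\mu\ln(g'/g^*),\tilde g'\big\rangle\le\langle\tilde g',\nabla\tilde u+\Delta v\rangle. \tag{12}$$
Here $\langle\ln(g'/g),\tilde g'\rangle=\mathrm{KL}(g^*\|g')-\mathrm{KL}(g^*\|g)+\mathrm{KL}(g'\|g)$ and $\langle\ln(g'/g^*),\tilde g'\rangle\ge\mathrm{KL}(g^*\|g')$.

Likewise, add the projection inequalities for $u'$ and $u^*$, and drop the nonnegative data term. This gives
$$\langle\tilde g',\nabla\tilde u'\rangle+\big\langle d'u'-du+\mu(d'u'-d^*u^*),\tilde u'\big\rangle\le\mu\zeta^9. \tag{13}$$
Before rounding, (13) holds with zero on the right. Since all $d_i\le2Q^2$, the left side is $20Q^2$-Lipschitz in each $u'_i$. So rounding costs at most $20Q^3\mu\zeta^{10}\le\mu\zeta^9$.

*Contraction.* We use the identities
$$\langle d'u'-du,\tilde u'\rangle=\tfrac12\langle d',\tilde u'^2\rangle-\tfrac12\langle d,\tilde u^2\rangle+\tfrac12\langle d,(u'-u)^2\rangle+\langle g'-g,\tilde\xi'\rangle,$$
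$$\langle\tilde g',\nabla(u'-u)-\Delta v\rangle+\langle g'-g,\tilde\xi'\rangle=X'-X+\langle g'-g,\tilde\xi'-\tilde\xi-\Delta v\rangle.$$
The first also holds with $(u^*,g^*)$ in place of $(u,g)$. The second follows from $\nabla(u'-u)=\Delta v'+\tilde\xi'-\tilde\xi$. Adding (12) and (13) now yields
$$F'+X'-F-X+\tfrac12\langle d,(u'-u)^2\rangle+500H+\langle g'-g,\tilde\xi'-\tilde\xi-\Delta v\rangle+\mu\big(F'+\langle\tilde g',\tilde\xi'\rangle\big)\le\mu\zeta^9,$$
where $H=H(g',g)$. We bound three of these terms from below.

- Since $g'\le2g+2(\sqrt{g'}-\sqrt g)^2$, we have $\frac12\langle d,(u'-u)^2\rangle\ge I'/4-4H$.
- By (10), the inner product with $g'-g$ is at least $-204H-I'/32-I/16$.
- The last term on the left is at least $\frac34\mu F'$.

Thus $E'-E+\frac5{32}I'+\frac34\mu F'\le\mu\zeta^9$, and (11) gives $(1+\mu/2)E'\le E+\mu\zeta^9$.

Initially $I=0$ and $F\le2000Q^3\Lambda$, so $E\le1/\zeta$. Since $(1+\mu/2)^{-T}\le\zeta^{10}$, after $T$ steps we have $E\le3\zeta^9$ and $F\le6\zeta^9$. The claim follows from $d_i\ge\omega$ and $|\tilde g_{ij}|\le2\sqrt{Q\,H(g,g^*)}$. ∎

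The next lemma is the maximum principle. Short flows force the mass above a level to halve whenever the level rises by $O(h\delta)$.

**Lemma 3.** *In a phase centred at $a$, let $z_i=(x_i-a)/R+u_i^*$, with $\mathbf x$ taken at the start of the phase. Then $|z_i|\le0.0925$ on $\mathcal C$. Consequently, (8) holds.*

*Proof.* By (3),
$$z_i-z_j\le\delta\ \Rightarrow\ g^*_{ij}\le\zeta,\qquad z_i-z_j\ge3\delta\ \Rightarrow\ g^*_{ij}=c_{ij}. \tag{14}$$
Call an arc inside $\mathcal C$ *steep* if $z_i-z_j>\delta$. Call an edge inside $\mathcal C$ *long* if $|z_i-z_j|\ge3\delta$.

For $t\ge1/16$, let $\psi=(z-t)^+$ on $\mathcal C$ and $\psi=0$ elsewhere, so that $\psi\le3/2$. Let $\mathcal S_t$ be the support of $\psi$, and put
$$J=\sum_{\{i,j\}\text{ long}}w_{ij}|\psi_i-\psi_j|,\qquad Y=\sum_{\mathcal C\cap\mathcal M}\psi_i,\qquad Z=\sum_{\mathcal C}b_i\psi_i.$$

*Testing the stationarity condition.* On $\mathcal S_t$ we have $u_i^*>-1$, so $\nu_i\ge0$. Put $n_i=(y_i-a)/R$ on $\mathcal M$. Multiplying (4) by $\psi_i$ and summing gives
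$$\sum_{\mathcal C\cap\mathcal M}(n_i-t)\psi_i\ge\sum_{(i,j)}g^*_{ij}\big[\psi_i-\psi_j-\mu(\psi_i+\psi_j)\big]-\mu\omega\sum_i\psi_i.$$
On a steep arc, $\psi_i-\psi_j\ge\min\{\psi_i,\delta\}\ge2\delta\psi_i/3$. Since $3\mu/\delta\le0.01$, the bracket is then at least $0.99(\psi_i-\psi_j)$. By (14), every other arc inside $\mathcal C$ contributes at least $-2\zeta$. The boundary arcs together contribute at least $-1.01\beta Z$. Hence
$$0.99\beta J-1.01\beta Z-2N^2\zeta\le\sum_{\mathcal C\cap\mathcal M}(n_i-t)\psi_i. \tag{15}$$

*Using the short flows.* Along a path in $\mathcal C$ from $i$ to $j$ with at most $h$ edges,
$$\psi_i-\psi_j\le3h\delta\,\mathbf 1[i\in\mathcal S_t]+\sum_{\text{long edges }\{k,l\}\text{ of the path}}|\psi_k-\psi_l|. \tag{16}$$
Summing (16) over the flow of Definition 1 gives
$$2Z-\kappa Y\le J+6h\delta\,b(\mathcal S_t). \tag{17}$$
In case (B), summing (16) over the flow for $q=\gamma n$ gives $\sum n_i\psi_i\le J/\gamma+3h\delta|\mathcal S_t\cap\mathcal M|$. In case (A), $\sum n_i\psi_i\le Y/32$. In both cases, the right side of (15) is at most
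$$\beta J/8-Y/32+3h\delta|\mathcal S_t\cap\mathcal M|.$$

Insert this into (15) and add $3\beta/4$ times (17). With $\pi_i=\chi_i+\beta b_i$, we obtain
$$0.115\beta J+\tfrac5{256}Y+0.49\beta Z\le4.5h\delta\,\pi(\mathcal S_t)+2N^2\zeta.$$
Put $\Delta=600h\delta=0.03/\Lambda$. Multiplying by $64$ gives
$$\beta J+\sum_{\mathcal C}\pi_i\psi_i\le\Delta\big(\pi(\mathcal S_t)/2+Q^{-4}\big). \tag{18}$$

*Iterating over levels.* The sum in (18) is at least $\Delta\,\pi(\mathcal S_{t+\Delta})$. Therefore
$$\pi(\mathcal S_{t+\Delta})\le\pi(\mathcal S_t)/2+Q^{-4}.$$
Since $\pi(\mathcal C)\le Q^3$, the level $t=1/16+(\Lambda-1)\Delta$ has $\pi(\mathcal S_t)<1/Q$. Every nonzero $\pi_i$ is at least $1/Q$, so $\pi(\mathcal S_t)=0$.

At this level $\psi$ vanishes on $\mathcal M$. By (18) and $c_{ij}\ge1/Q$, its increments over all long edges sum to at most $\Delta Q^{-3}$. Applying (16) to a path from $i$ to a label gives $\psi_i\le\Delta$. Thus $z_i\le1/16+\Lambda\Delta=0.0925$.

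Equations (3) and (4) are invariant under negating all signals and reversing all arcs, which gives the lower bound. Lemma 2 then yields (8). ∎

The last lemma controls the label update. No node knows $\mathcal C$, and the iteration in step 4 need not converge outside it.

**Lemma 4.** *In a phase centred at $a$ with case (B), step 4 satisfies (9).*

*Proof.* By (8), $|s_i|\le1.1$ on $\mathcal C$. This gives the first bound.

By Lemma 3, $|u_i^*|<1$ and hence $\nu_i=0$ on $\mathcal C$. So (4) and Lemma 2 give $|e_i|\le\mu\sum_j(g_{ij}+g_{ji})+\zeta/2$. Together with the identity $s_i^++\sum_jg_{ji}=D_i+e_i$, this implies
$$|e_i|\le3\mu D_i+\zeta,\qquad\sum_jg_{ji}\le(1+3\mu)D_i+\zeta\qquad(i\in\mathcal C). \tag{19}$$

The steep arcs form an acyclic graph. Let $\ell_i$ be the number of nodes on a longest steep path ending at $i$. Lemma 3 gives $\ell_i\le1/\delta$. By (14) and Lemma 2, the non-steep arcs that start in $\mathcal C$ carry a total flow of at most
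$$\Xi=\beta b(\mathcal C)+2N^2\zeta.$$
The same holds for those that end in $\mathcal C$.

Write $\sum'_j$ for a sum over steep arcs $(j,i)$, and $o_i$ for the non-steep outflow of $i$. For any $f\in\mathbb R^{\mathcal C}$,
$$\sum_{i\in\mathcal C}\Big(D_if_i-{\sum_j}'g_{ji}f_j\Big)=\sum_{i\in\mathcal C}(s_i^-+o_i)f_i. \tag{20}$$

We compare $r$ with a version that uses steep arcs only. Let $\theta_i=(1+3\mu)^{\ell_i}-1\le1/100$. In order of increasing $\ell_i$, define
$$r_i^\circ=\operatorname{clip}_{\theta_i}\frac{e_i+\sum'_jg_{ji}r_j^\circ}{D_i}.$$
By (19), the numerator is at most $\theta_iD_i+2\zeta$ in absolute value. It therefore differs from $D_ir_i^\circ$ by at most $2\zeta$. Now (20) gives
$$\Big|\sum_{\mathcal C}s_i^-r_i^\circ-\sum_{\mathcal C}e_i\Big|\le2N\zeta+\Xi/100. \tag{21}$$

Define $f\ge0$ in the same order by
$$D_if_i-{\sum_j}'g_{ji}f_j=3\zeta+\tfrac1{100}\sum_{(j,i)\text{ not steep}}g_{ji}.$$
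The map $\operatorname{clip}_{1/100}$ is $1$-Lipschitz and fixes $r_i^\circ$. Rounding changes $D_ir_i$ by at most $\zeta$, and all messages satisfy $|r_j|\le1/100$. By induction on $\ell_i$, we thus have $|r_i-r_i^\circ|\le f_i$ from repetition $\ell_i$ onwards. By (20),
$$\sum_{\mathcal C}s_i^-|r_i-r_i^\circ|\le3N\zeta+\Xi/100. \tag{22}$$

Finally, $y_i^{\rm new}-y_i=R(r_is_i^--s_i)$ on $\mathcal M$, and $|\sum_{\mathcal C}(s_i-e_i)|=|\sum_{\mathcal C}\operatorname{div}_ig|\le\beta b(\mathcal C)$. By (21) and (22), the sum of the labels in $\mathcal C$ changes by at most $R(\beta b(\mathcal C)+\Xi/50+5N\zeta)$. This proves (9). ∎

### 4.4 Proof of Theorem 2

(a) Take hubs $0,\dots,n$. Join hub $k-1$ to hub $k$ by a path of $h-1$ edges of capacity $2^k$. Attach to each hub $k<n$ two leaves, labelled $+1/2$ and $-1/2$, by edges of capacity $2^k$. Give hub $n$ the label $a\in\{\pm1/2\}$.

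The leaves labelled $-a$ are singleton clusters, resolved by paths of length zero. All other nodes form one cluster with value $a$. In it, hub $k<n$ has boundary weight $2^k$. It sends $2^{k+1}$ to hub $k+1$ and, if $k+1<n$, on to the leaf labelled $a$ there. This is an $h$-flow, and every node of the cluster is within $h$ hops of one of its labels.

The two choices of $a$ give inputs that differ only at hub $n$. Its distance from hub $0$ is $n(h-1)$. With fewer rounds, the output of hub $0$ has the same distribution for both choices, while its true values differ by $1$.

(b) We adapt the construction of Peleg and Rubinovich (2000). Take $\Gamma=\lceil2hB\log_2h\rceil+1$ disjoint paths with nodes in columns $0,\dots,h$ and capacities $2h$. Label their nodes in column $0$ by independent uniform values $\pm1/2$. Add two balanced binary search trees on the columns $1,\dots,h$, with unit capacities. Label one tree $+1/2$ and the other $-1/2$. Join each path node in a column $j\ge1$ to both tree nodes of that column by unit edges.

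Each tree forms a cluster together with the paths of its sign. The claims about diameter and adjacency are immediate. Each unlabelled node sends $2$ units along its path to column $0$, and tree nodes use paths of length zero. So both clusters are $(h,2\Gamma)$-resolved.

Fix the randomness of the algorithm. Initially, the states in columns greater than $0$ do not depend on the random labels. After round $k$, the states in columns greater than $k$ are determined by the previous states in columns at least $k$, together with the messages that jump over column $k$ to the right. At most one edge per tree level does so, which makes at most $2\log_2h$ such messages.

After fewer than $h$ rounds, the outputs in column $h$ are therefore determined by at most $\Gamma-1$ bits. They identify all $\Gamma$ signs with probability at most $1/2$.

(c) Let $d=\sum_jw_{ij}$. That algorithm starts from zero. Each iteration changes the value at an unlabelled node by $1/d$ times its net inflow, for some flow within the capacities $w$. The sum over all unlabelled nodes thus changes by at most $M$ per iteration. After $k$ iterations it is at most $kM$, and the same holds for the running averages that the algorithm returns. An error of at most $1/8$ requires this sum to be at least $(N-M)/8$. ∎

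## 5 CONCLUSION

The flows that certify the accuracy of nLasso also bound its communication cost. Their size controls the bias, and their length controls the number of rounds. A restarted nLasso attains this number up to logarithmic factors, with a guarantee at every node, however small the fraction of labelled nodes is.

Our lower bounds are worst-case statements for each $h$, and particular graphs may allow faster methods. It remains open to close the gap between $h\ln Q$ and $h\ln^3Q$, and to choose $\beta$ and $\bar\sigma$ locally from the data.

## References

Chatterjee, S. and Ghoshal, D. (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46.

Cohen, M. B., Sidford, A. and Tian, K. (2021). Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS*.

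Ghaffari, M., Karrenbauer, A., Kuhn, F., Lenzen, C. and Patt-Shamir, B. (2015). Near-optimal distributed maximum flow. *PODC*. arXiv:1508.04747.

Haeupler, B., Hershkowitz, D. E. and Saranurak, T. (2023). Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. *STOC*. arXiv:2111.01422.

Hallac, D., Leskovec, J. and Boyd, S. (2015). Network Lasso: clustering and optimization in large graphs. *KDD*.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. *COLT*.

Jambulapati, A., Jin, Y., Sidford, A. and Tian, K. (2022). Regularized box-simplex games and dynamic decremental bipartite matching. *ICALP*. arXiv:2204.12721.

Jambulapati, A. and Tian, K. (2023). Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. *NeurIPS*.

Jung, A. (2018). On the complexity of sparse label propagation. arXiv:1804.09597.

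Jung, A., Hero, A. O., Mara, A., Jahromi, S., Heimowitz, A. and Eldar, Y. C. (2019). Semi-supervised learning in network-structured data via total variation minimization. arXiv:1901.09838.

Jung, A. and Vesselinova, N. (2019). Analysis of network Lasso for semi-supervised regression. *AISTATS*.

Kolman, P. and Scheideler, C. (2006). Improved bounds for the unsplittable flow problem. *Journal of Algorithms* 61.

Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46.

Peleg, D. and Rubinovich, V. (2000). A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction. *SIAM Journal on Computing* 30.

Pock, T. and Chambolle, A. (2011). Diagonal preconditioning for first order primal-dual algorithms in convex optimization. *ICCV*.

Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.

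*Universally Optimal CONGEST Broadcast* (2026). arXiv:2612.30928.
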